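\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{assumption}{Assumption}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\LL{\mathbb{L}}
\def\fq{\mathscr{F}}
\def\one{\mathbf{1}}
\def\dd{\mathrm{d}}

\title{A sharp growth law for the loss from stopping at jump epochs\\ when semi-Markov sojourn times depend on the next state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the finite horizon stopping problem of Chen, Guo and Liao, a semi-Markov process (SMP) may be stopped only at its jump epochs. We ask by what factor the optimal cost can be reduced when stopping is allowed at all times. The costs are bounded and nonnegative. The hazard rate of a sojourn time, given the present and the next state, lies between two locally integrable functions $h_0\le h_1$, and the law with hazard rate $h_0$ has finite mean $\mu$. We show that the worst-case factor over these models is bounded in the horizon $T$ if and only if $\int_0^\infty(h_1-h_0)\,\dd t<\infty$. Otherwise its growth is given by a scalar differential equation. For $h_1=Kh_0$ with $K>1$, the factor is asymptotic to $K^{-K}(T/\mu)^{K-1}$. It is therefore unbounded even for conditionally exponential sojourn times with two arbitrarily close rates. We also determine how the factor grows with the number of states and with the spread of the terminal costs. One family of finite models is asymptotically extremal in all three respects.
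\end{abstract}

\noindent\emph{Keywords:} optimal stopping; finite horizon; hazard rate; worst-case ratio; sharp constant

\noindent 2020 Mathematics Subject Classification: Primary 60G40; Secondary 60K15, 90C40

\section{Introduction}

Optimal stopping problems for jump processes arise in maintenance, search and the termination of contracts. They are much easier to solve if decisions are taken only at the jump epochs, since one then has a discrete-time problem with two actions. If stopping is allowed at all times, a waiting time has to be chosen from a continuum after every jump; see Gugerli \cite{G86} and de Saporta et al.\ \cite{DDG10}. In some models the two formulations lead to the same decisions. Sufficient conditions were given by Zuckerman \cite{Z86} for search with new-better-than-used interarrival times, and by B\"auerle \& Popp \cite{BP18} for risk-sensitive stopping of continuous-time Markov chains.

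In a semi-Markov process (SMP), the sojourn time may depend on the next state. The time already spent in a state then carries information about the coming jump, and a rule that acts only at jump epochs cannot use it. Both formulations have been studied for SMPs. Boshuizen \& Gouweleeuw \cite{BG93} described optimal stopping times in continuous time. Chen et al.\ solved the jump-epoch problem under discounting \cite{CGL21a} and with finite horizon \cite{CGL21b}, by reducing it to a semi-Markov decision process with two actions. These results do not say how far the optimum of \cite{CGL21b} can lie above the continuous-time optimum, and we know of no earlier estimate of this ratio for sojourn times that depend on the next state. Comparison with a prophet who knows the future does not give one, because for costs the prophet ratio is unbounded already in two steps (see Livanos \& Mehta \cite{LM22}).

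We determine the growth of the worst-case ratio $\rho(T)$ of the two optima, for bounded nonnegative costs and horizon $T$. We assume that the conditional hazard rates lie between $h_0$ and $h_1$. Let $H$ and $G$ be the corresponding survival functions, and suppose that $H$ has finite mean $\mu$. Then $\rho$ is bounded exactly when $h_1-h_0$ is integrable. Otherwise
\[
\rho(T)=\frac{1+o(1)}{\Theta\big((1+o(1))T/\mu\big)},\qquad\text{where}\quad
\Theta'=-\sup_{a\ge0}\{\Theta H(a)-G(a)\},\quad \Theta(0)=1 .
\]
For $h_1=Kh_0$ with $K>1$ this gives $\rho(T)\sim K^{-K}(T/\mu)^{K-1}$. Other pairs $h_0,h_1$ give logarithmic or superpolynomial growth. If the number of states or the spread of the terminal costs is limited, the same law holds with $T/\mu$ replaced by the smallest of three explicit quantities. The upper bounds come from two transformations of the value function of \cite{CGL21b}, each of which yields a subsolution for one-jump operators of the type used in \cite{G86}. The lower bound uses a martingale that either grows or drops to zero, a device familiar from the prophet inequalities of Hill \& Kertz \cite{HK83}. Here the decision maker has no foresight, and the length of each sojourn serves as a noisy test of the next step.

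Section 2 formulates the two stopping problems. Section 3 proves the upper bounds on their ratio. Section 4 constructs the extremal models and gives the main results.

\section{Two stopping problems on semi-Markov processes}

{\bf Notation.} We write $\RR_+=[0,\infty)$, $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The indicator of $D$ is $\one_D$, and $\|\cdot\|$ is the supremum norm. The relation $f\sim g$ means $f/g\to1$.

Let $E$ be a Borel space and $Q$ a semi-Markov kernel on $E$. Denote the successive states by $X_0,X_1,\ldots$, the sojourn times by $T_1,T_2,\ldots$, and the jump epochs by $S_n=T_1+\cdots+T_n$, with $S_0=0$ and $S_\infty=\infty$. Let $\fq_n=\sigma(X_0,T_1,X_1,\ldots,T_n,X_n)$. Under $\PP_x$ we have $X_0=x$ and
\[
\PP_x(T_{n+1}\le t,\ X_{n+1}\in B\mid\fq_n)=Q(t,B|X_n).
\]
Put $X(t)=X_n$ for $S_n\le t<S_{n+1}$.

Throughout, we fix locally integrable Borel functions $h_0\le h_1$ from $\RR_+$ to $\RR_+$, set
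\[
H(t)=\exp\Big(-\int_0^th_0(r)\,\dd r\Big),\qquad G(t)=\exp\Big(-\int_0^th_1(r)\,\dd r\Big),
\]
and suppose that $\mu:=\int_0^\infty H(t)\,\dd t<\infty$. With $H(\infty)=G(\infty)=0$, both functions are continuous on $[0,\infty]$.

\begin{assumption}\label{ass}
There are a stochastic kernel $p$ on $E$ and a jointly Borel function $h_{xy}(t)$ such that $h_0\le h_{xy}\le h_1$ for all $x,y\in E$, and
\[
Q(t,B|x)=\int_B\Big[1-\exp\Big(-\int_0^th_{xy}(r)\,\dd r\Big)\Big]p(\dd y|x).
\]
The cost rate $c$ and the terminal cost $g$ are bounded nonnegative Borel functions on $E$.
\end{assumption}

Assumption \ref{ass} gives $Q(t,E|x)\le1-G(t)<1$ for every $t<\infty$. Hence all hypotheses of the stopping results in \cite{CGL21b} hold, including those of its approximation theorem. Moreover,
\begin{equation}\label{reg}
\PP_x(S_n\le t)\le(1-G(t))^n\to0\qquad(n\to\infty).
\end{equation}

\begin{defn}\label{rule}
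A \emph{continuous-time rule} is a sequence of $\fq_n$-measurable \emph{delays} $A_n\in[0,\infty]$, $n\ge0$. It stops at time $\sigma=S_\nu+A_\nu$, where $\nu=\inf\{n:A_n<T_{n+1}\}$, and $\sigma=\infty$ if $\nu=\infty$. It is a \emph{jump-epoch rule} if all delays lie in $\{0,\infty\}$.
\end{defn}

\begin{rem}
Jump-epoch rules give, almost surely, the times $S_\tau$ with $\tau$ an $\fq_n$-stopping time. These are the times admitted in \cite{CGL21b}. Continuous-time rules give all stopping times of the natural filtration of the marked point process. Indeed, each such time satisfies $\sigma\wedge S_{n+1}=(S_n+A_n)\wedge S_{n+1}$ on $\{\sigma\ge S_n\}$ for some $\fq_n$-measurable $A_n$; see \cite[Appendix A2]{B81}.
\end{rem}

As in \cite{CGL21b}, the terminal cost is due only if one stops before the horizon. With horizon $s\ge0$, the cost of stopping at $\sigma$ is
\[
R^s_\sigma=\int_0^{\sigma\wedge s}c(X(t))\,\dd t+g(X(\sigma))\one_{\{\sigma<s\}}.
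\]
Let $V^*(s,x)$ be the infimum of $\EE_x[R^s_\sigma]$ over jump-epoch rules, and $W^*(s,x)$ the infimum over continuous-time rules. Functions of $(s,x)$ are extended by $0$ to $s<0$. Clearly $0\le W^*(s,x)\le V^*(s,x)\le s^+\|c\|$. Since $R^s_\sigma$ is nondecreasing in $s$, so is $V^*(s,x)$. Our proofs use the following known result.

\begin{prop}[{\cite[Theorem 4.3]{CGL21b}}]\label{bell}
Suppose that Assumption \ref{ass} holds. Then $V^*$ is Borel measurable, and for $s\ge0$ we have $V^*(s,x)=g(x)\wedge C(s,x)$, where
\[
C(s,x):=c(x)\EE_x[T_1\wedge s]+\EE_x[V^*(s-T_1,X_1)].
\]
\end{prop}

We say that $g$ has \emph{spread} at most $\Delta$ if $g(x)\le\Delta g(y)$ whenever $g(y)>0$.

\begin{defn}
Let $T\in(0,\infty)$, $d\in\{1,2,\ldots,\infty\}$ and $\Delta\in[1,\infty]$. The \emph{worst-case ratio} $\rho(T,d,\Delta)$ is the infimum of all $r\ge1$ such that
\[
V^*(T,x)\le r\,W^*(T,x),\qquad x\in E,
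\]
in every model $(E,Q,c,g)$ that satisfies Assumption \ref{ass}, has at most $d$ states, and has a terminal cost of spread at most $\Delta$. The values $d=\infty$ and $\Delta=\infty$ impose no restriction. We write $\rho(T)=\rho(T,\infty,\infty)$.
\end{defn}

\section{On upper bounds for the ratio}

In this section the horizon $T$ is fixed. We first introduce some quantities that depend only on $h_0$ and $h_1$. Let
\[
I=\int_0^\infty(h_1-h_0)\,\dd t\in[0,\infty],\qquad \ell(a)=\frac{G(a)}{H(a)},\qquad m(a)=\int_0^at\,h_0(t)H(t)\,\dd t .
\]
As $a\to\infty$, we have $\ell(a)\downarrow\ell(\infty):=e^{-I}$ and $m(a)\uparrow\mu$. Define
\begin{equation}\label{phi}
\varphi(\theta)=\max_{a\in[0,\infty]}\{\theta H(a)-G(a)\}\quad(0\le\theta\le1),\qquad
\theta_*=\min_{a\in[0,\infty]}\Big\{G(a)+\frac1\mu\int_0^aH(t)\,\dd t\Big\}.
\end{equation}
The extrema are attained by compactness, and $0<\theta_*\le1$.

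\begin{lem}\label{ode}
\begin{itemize}
\item[\rm(a)] The function $\varphi$ is nondecreasing and $1$-Lipschitz, and $0\le\varphi(\theta)\le\theta$. Moreover, $\varphi(\theta)>0$ if and only if $\theta>e^{-I}$.
\item[\rm(b)] For $b<\infty$, the function $\varphi$ is $H(b)$-Lipschitz on $[0,\ell(b)]$.
\item[\rm(c)] The equation $\Theta'=-\varphi(\Theta)$, $\Theta(0)=1$, has a unique solution on $\RR_+$. It is positive, nonincreasing and convex, and tends to $e^{-I}$.
\end{itemize}
\end{lem}

\begin{proof}
The term $a=\infty$ in the maximum is $0$. For finite $a$ the term is $H(a)(\theta-\ell(a))$. This gives (a). If $\theta\le\ell(b)$, the terms with $a\le b$ are nonpositive. The maximum may then be taken over $[b,\infty]$, where all slopes are at most $H(b)$. This gives (b).

By (a), the solution in (c) is unique and nonincreasing, and it cannot cross the constant solution $e^{-I}$. So it exists on $\RR_+$, and $\Theta(t)\ge e^{-t}$. Its limit is a zero of $\varphi$, hence equals $e^{-I}$. Finally, $\Theta'=-\varphi(\Theta)$ is nondecreasing.
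\end{proof}

We put $\Psi=1/\Theta$. Below we use Chebyshev's inequality in the form $\EE[f(Y)k(Y)]\ge\EE[f(Y)]\,\EE[k(Y)]$, for bounded nonincreasing $f$ and $k$.

\begin{lem}\label{haz}
Let $Y$ have a hazard rate $h$ with $h_0\le h\le h_1$, and let $\bar F$ be its survival function. For $a<\infty$, we have $G(a)\le\bar F(a)\le H(a)$,
\[
\EE[Y\wedge a]\ge(\theta_*-G(a))^+\,\EE[Y],\qquad\text{and}\qquad \EE[Y\one_{\{Y\le a\}}]\ge m(a)\frac{\bar F(a)}{H(a)}.
\]
\end{lem}

\begin{proof}
The bounds on $\bar F$ are immediate, and $q=\bar F/H$ is nonincreasing. Apply Chebyshev's inequality to $q$ and $\one_{[0,a]}$ under the density $H/\mu$. This gives
\[
\int_0^a\bar F(t)\,\dd t\ge\Big(\frac1\mu\int_0^aH(t)\,\dd t\Big)\int_0^\infty\bar F(t)\,\dd t,
\]
and the bound on $\EE[Y\wedge a]$ follows from \eqref{phi}. On $[0,a]$ the density of $Y$ satisfies $h\bar F\ge q(a)h_0H$, which gives the last bound.
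\end{proof}

Under Assumption \ref{ass}, conditioning on $X_1$ now yields
\begin{equation}\label{run}
\EE_x[T_1\wedge a]\ge(\theta_*-G(a))^+\,\EE_x[T_1\wedge s],\qquad a,s\in\RR_+ .
\end{equation}

Let $\mathbb M$ be the set of bounded Borel functions $v:[0,T]\times E\to\RR_+$ with $v(0,\cdot)=0$. For $v\in\mathbb M$, $a\in[0,\infty]$ and $s\in(0,T]$, define
\[
\LL^av(s,x)=c(x)\EE_x[T_1\wedge a\wedge s]+g(x)\one_{\{a<s\}}\PP_x(T_1>a)+\EE_x\big[v(s-T_1,X_1)\one_{\{T_1\le a\}}\big].
\]
Note that $\LL^av(s,x)=\LL^\infty v(s,x)$ when $a\ge s$.

\begin{lem}\label{ver}
Suppose that Assumption \ref{ass} holds. Let $v\in\mathbb M$ and $\mathcal A\subset[0,\infty]$. If $v\le\LL^av$ on $(0,T]\times E$ for all $a\in\mathcal A$, then $v(T,x)\le\EE_x[R^T_\sigma]$ for every rule with delays in $\mathcal A$.
\end{lem}

\begin{proof}
We have $R^T_\sigma=\sum_{n\ge0}r_n$, where
\[
r_n=\one_{\{\nu\ge n,\,S_n<T\}}\Big[c(X_n)\big(T_{n+1}\wedge A_n\wedge(T-S_n)\big)+g(X_n)\one_{\{A_n<T_{n+1}\wedge(T-S_n)\}}\Big].
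\]
Put $M_n=\one_{\{\nu\ge n\}}v(T-S_n,X_n)$. On the event $\{\nu\ge n,\,S_n<T\}\in\fq_n$,
\[
\EE_x[r_n+M_{n+1}\mid\fq_n]=\LL^{A_n}v(T-S_n,X_n)\ge M_n .
\]
Off this event $M_n=0$. Summing over $n$ gives $v(T,x)\le\EE_x[R^T_\sigma]+\|v\|\,\PP_x(S_n<T)$ for every $n$. The last term tends to $0$ by \eqref{reg}.
\end{proof}

Our first subsolution multiplies $V^*$ by a function of the remaining time.

\begin{lem}\label{mult}
Suppose that Assumption \ref{ass} holds. Let $\theta:[0,T]\to[0,\theta_*]$ be nonincreasing and $v(s,x)=\theta(s)V^*(s,x)$. Fix $s\in(0,T]$. Then $v(s,\cdot)\le\LL^av(s,\cdot)$ for $a\ge s$. The same holds for $a<s$, provided that
\begin{equation}\label{cond}
\EE\big[\theta(s-Y)\one_{\{Y\le a\}}\big]\ge\theta(s)-G(a)
\end{equation}
for every $Y$ as in Lemma \ref{haz}.
\end{lem}

\begin{proof}
For $a\ge s$ we have $\LL^av(s,x)\ge\theta(s)C(s,x)\ge v(s,x)$.

Let $a<s$ and $\kappa=(\theta(s)-G(a))^+$. Let $Y$ have the law of $T_1$ given $X_0=x$ and $X_1=y$, and put
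\[
f(t)=V^*(s-t,y),\qquad k(t)=\theta(s-t)\one_{\{t\le a\}}-\kappa .
\]
The function $f$ is nonnegative and nonincreasing. The function $k$ is nonnegative on $[0,a]$ and nonpositive on $(a,\infty)$. Hence $\EE[f(Y)k(Y)]\ge f(a)\EE[k(Y)]$, which is nonnegative by \eqref{cond}. Integrating over $y$, we get
\[
\EE_x\big[v(s-T_1,X_1)\one_{\{T_1\le a\}}\big]\ge\kappa\,\EE_x[V^*(s-T_1,X_1)].
\]
Together with \eqref{run}, $\PP_x(T_1>a)\ge G(a)$ and Proposition \ref{bell}, this gives
\[
\LL^av(s,x)\ge\kappa C(s,x)+G(a)g(x)\ge(\kappa+G(a))V^*(s,x)\ge v(s,x).\qedhere
\]
\end{proof}

When $I=\infty$, we call $b<\infty$ \emph{admissible} if $H(b)<1$ and $\ell(b)\le\theta_*$. All large $b$ are admissible. For admissible $b$ we have $m(b)>0$, and we define $t_b$ by $\Theta(t_b)=\ell(b)$.

\begin{thm}\label{hor}
Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[\rm(a)] {\rm(Bounded delays)} Let $b\in[0,\infty]$. Every rule with delays in $[0,b]\cup\{\infty\}$ satisfies
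\[
\EE_x[R^T_\sigma]\ge(\theta_*\wedge\ell(b))V^*(T,x).
\]
\item[\rm(b)] {\rm(Horizon)} If $I=\infty$ and $b$ is admissible, then
\[
V^*(T,x)\le\Psi\big(t_b+T/m(b)\big)\,W^*(T,x).
\]
\end{itemize}
\end{thm}

\begin{proof}
By Lemmas \ref{ver} and \ref{mult}, it suffices to check \eqref{cond} for a suitable $\theta$. Let $a<s$ and $w=\PP(Y>a)$, so that $w\le H(a)$. If $\theta(s)\le\ell(b)$ and $a\le b$, then
\[
\EE\big[\theta(s-Y)\one_{\{Y\le a\}}\big]\ge\theta(s)(1-w)\ge\theta(s)-\ell(a)H(a)=\theta(s)-G(a).
\]
The constant function $\theta=\theta_*\wedge\ell(b)$ therefore gives (a).

For (b), take $\theta(s)=\Theta(t_b+s/m(b))$. Then $\theta(s)\le\ell(b)\le\theta_*$, so only the case $b<a<s$ remains. By convexity,
\[
\theta(s-t)\ge\theta(s)+t\,\varphi(\theta(s))/m(b),\qquad 0\le t\le s .
\]
Lemma \ref{haz}, the inequality $m(a)\ge m(b)$ and \eqref{phi} now give
\begin{align*}
\EE\big[\theta(s-Y)\one_{\{Y\le a\}}\big]
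&\ge\theta(s)(1-w)+\frac{w}{H(a)}\varphi(\theta(s))\\
&\ge\theta(s)(1-w)+\frac{w}{H(a)}\big(\theta(s)H(a)-G(a)\big)\ge\theta(s)-G(a).\qedhere
\end{align*}
\end{proof}

Our second subsolution is a convex function of $V^*$. The resulting bound depends on the number of scales on which $g$ takes values.

\begin{prop}\label{lev}
Suppose that Assumption \ref{ass} holds. Let $n\ge1$, $z_1>\cdots>z_n>0$ and $\theta_0,\ldots,\theta_n\in(0,1]$ satisfy
\begin{equation}\label{seq}
\theta_1\le\theta_*,\qquad \theta_j\le\theta_{j-1}-\varphi(\theta_{j-1})\quad(1\le j\le n).
\end{equation}
If every value of $g$ in $(0,T\|c\|)$ belongs to $\bigcup_{j=1}^n[\theta_jz_j,z_j]$, then $W^*(T,x)\ge\theta_nV^*(T,x)$.
\end{prop}

\begin{proof}
Put $z_0=\infty$ and $z_{n+1}=0$. Let $\psi$ be the continuous function on $\RR_+$ with $\psi(0)=0$ and slope $\theta_j$ on $(z_{j+1},z_j)$, for $0\le j\le n$. It is increasing, convex and $1$-Lipschitz, and $\theta_nz\le\psi(z)\le z$. By Lemma \ref{ver}, it suffices to prove $v\le\LL^av$ for $v=\psi(V^*)$ and all $a$.

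Fix $(s,x)$ and put $\xi=V^*(s,x)$. We may assume that $\xi>0$, so that $g(x)\ge\xi>0$. Jensen's inequality and the Lipschitz property give
\[
\LL^\infty v(s,x)\ge c(x)\EE_x[T_1\wedge s]+\psi\big(\EE_x[V^*(s-T_1,X_1)]\big)\ge\psi(C(s,x))\ge\psi(\xi).
\]
This settles the case $a\ge s$. Let $a<s$. If $g(x)\ge T\|c\|$, then on $\{T_1>a\}$ we have
\[
c(x)\big((T_1\wedge s)-a\big)+v(s-T_1,X_1)\le(s-a)\|c\|\le g(x),
\]
and so $\LL^av(s,x)\ge\LL^\infty v(s,x)\ge\psi(\xi)$.

In the remaining case, $g(x)\in[\theta_iz_i,z_i]$ for some $i$. Choose $j\ge i$ with $z_{j+1}<g(x)\le z_j$. Then
\[
\psi(z_j)\le\theta_jz_j\le\theta_iz_i\le g(x).
\]
Let $\beta$ be the left derivative of $\psi$ at $\xi$, so that $\beta\le\theta_j$, and put $\kappa=(\beta-G(a))^+$. We claim that
\begin{equation}\label{line}
w\,g(x)+(1-w)\psi(z)\ge\psi(\xi)+\kappa(z-\xi),\qquad z\ge0,\quad G(a)\le w\le H(a).
\end{equation}
There are three ranges of $z$.
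\begin{itemize}
\item[(i)] Let $z\le\xi$. Then $g(x)-\psi(z)\ge\xi-z\ge0$. The left side of \eqref{line} equals $\psi(z)+w(g(x)-\psi(z))$, which is at least $\psi(\xi)-\beta(\xi-z)+G(a)(\xi-z)$.
\item[(ii)] Let $\xi\le z\le z_j$. Then $\psi(z)\le g(x)$, so the left side is at least $\psi(z)\ge\psi(\xi)+\beta(z-\xi)$.
\item[(iii)] For $z>z_j$, the slope of the left side is nonnegative and at least
\[
(1-H(a))\theta_{j-1}\ge\theta_{j-1}-\varphi(\theta_{j-1})-G(a)\ge\beta-G(a).
\]
So this slope is at least $\kappa$, and \eqref{line} extends from $z=z_j$ to all larger $z$.
\end{itemize}
This proves the claim.

Let $Y$ have the law of $T_1$ given $X_0=x$ and $X_1=y$. Put $w=\PP(Y>a)$ and $f(t)=V^*(s-t,y)$. Chebyshev's inequality and \eqref{line} give
\[
w\,g(x)+\EE\big[\psi(f(Y))\one_{\{Y\le a\}}\big]\ge w\,g(x)+(1-w)\EE[\psi(f(Y))]\ge\psi(\xi)+\kappa\big(\EE[f(Y)]-\xi\big).
\]
Integrate over $y$ and add the running cost. Since $\kappa\le(\theta_*-G(a))^+$, inequality \eqref{run} yields
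\[
\LL^av(s,x)\ge\psi(\xi)+\kappa\big(C(s,x)-\xi\big)\ge\psi(\xi).\qedhere
\]
\end{proof}

When $I=\infty$, the function $\Psi$ increases strictly from $1$ to $\infty$. We then define $J(\Delta)\in[0,\infty]$, for $\Delta\in[1,\infty]$, by
\begin{equation}\label{J}
\int_0^{J(\Delta)}\log\Psi(t)\,\dd t=\log\Delta .
\end{equation}

\begin{thm}\label{states}
{\bf(States and spread)} Suppose that $I=\infty$ and that $b$ is admissible. If $d$ or $\Delta$ is finite, then
\[
\rho(T,d,\Delta)\le\Psi\Big(t_b+\frac{d\wedge(J(\Delta)+1)}{1-H(b)}\Big).
\]
\end{thm}

\begin{proof}
Put $\theta_j=\Theta\big(t_b+j/(1-H(b))\big)$, so that $\theta_j\le\ell(b)\le\theta_*$. The differential equation and Lemma \ref{ode}(b) give
\[
(1-H(b))(\theta_{j-1}-\theta_j)\ge\varphi(\theta_j)\ge\varphi(\theta_{j-1})-H(b)(\theta_{j-1}-\theta_j).
\]
Hence \eqref{seq} holds. If $d<\infty$, apply Proposition \ref{lev} with $n=d$ and with points $z_j$ that include all positive values of $g$.

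If $\Delta<\infty$, we may assume that $g\not\equiv0$. Take $n=\lfloor J(\Delta)\rfloor+1$, $z_1=\|g\|$ and $z_{j+1}=\theta_jz_j$ for $j<n$. The intervals $[\theta_jz_j,z_j]$ cover $[\theta_1\cdots\theta_n\|g\|,\|g\|]$, and
\[
\sum_{j=1}^n\log\frac1{\theta_j}\ge\sum_{j=1}^n\log\Psi(j)\ge\int_0^n\log\Psi(t)\,\dd t\ge\log\Delta .
\]
So they contain all positive values of $g$, and Proposition \ref{lev} applies again.
\end{proof}

\section{Extremal models and computation of the worst-case ratio}

We now construct models in which a system either recovers or deteriorates by one stage at each jump. Deterioration is rare and takes longer than recovery. The terminal cost rises from stage to stage just fast enough that stopping at a jump epoch never helps. An unusually long sojourn, however, is evidence of deterioration, and it arrives before the terminal cost rises.

\begin{defn}\label{ladder}
Let $n\ge1$ and $p_1,\ldots,p_n\in(0,1)$. Put $\pi_0=1$ and $\pi_k=p_1\cdots p_k$. The \emph{ladder model} has state space $\{\partial,0,1,\ldots,n\}$ and the following transitions.
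\begin{itemize}
\item From $k\ge1$, the next state is $k-1$ with probability $p_k$, and $\partial$ with probability $1-p_k$. The conditional hazard rates are $h_0$ and $h_1$, respectively.
\item From $0$ and from $\partial$, the next state is $\partial$ and the hazard rate is $h_0$.
\end{itemize}
The costs are $c=\mu^{-1}\one_{\{0\}}$, $g(\partial)=1$ and $g(k)=\pi_k$.
\end{defn}

This model satisfies Assumption \ref{ass}. It has $n+2$ states, and the spread of $g$ is $1/\pi_n$. Let $Z,Y_1,Y_2,\ldots$ be independent, where $Z$ has density $H/\mu$ and each $Y_i$ has survival function $H$. Put
\[
P_k(s)=\PP(Z+Y_1+\cdots+Y_k\le s).
\]

\begin{lem}\label{lad}
The ladder model has the following properties.
\begin{itemize}
\item[\rm(a)] $V^*(T,n)=\pi_nP_n(T)$.
\item[\rm(b)] Given $a_1,\ldots,a_n\in[0,\infty]$, let $w_0=1$ and
\begin{equation}\label{rec}
w_k=G(a_k)+p_kH(a_k)+(1-H(a_k))w_{k-1}.
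\end{equation}
Then $W^*(T,n)\le\pi_nw_n$.
\item[\rm(c)] If $\eta\in(0,1)$ and $p_k=\eta\,\Theta\big((k-1)/(1+\eta)\big)$, then
\[
W^*(T,n)\le(1+\eta)\,\pi_n\,\Theta\big(n/(1+\eta)\big).
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $V^*(s,\partial)=0$ and $V^*(s,0)=\mu^{-1}\int_0^sH(t)\,\dd t=P_0(s)$. Suppose that $V^*(\cdot,k-1)=\pi_{k-1}P_{k-1}$. Then
\[
C(s,k)=p_k\pi_{k-1}\EE[P_{k-1}(s-Y_k)]=\pi_kP_k(s)\le g(k).
\]
So $V^*(\cdot,k)=\pi_kP_k$ by Proposition \ref{bell}.

(b) Use the delay $a_k$ in state $k\ge1$, and the delay $\infty$ in states $0$ and $\partial$. Let $u_k$ be the expected cost of this rule from state $k$ with no horizon. Since $R^s_\sigma$ is nondecreasing in $s$, we have $W^*(T,k)\le u_k$. Also $u_0=1$ and
\[
u_k=\pi_k\big[(1-p_k)G(a_k)+p_kH(a_k)\big]+p_k(1-H(a_k))u_{k-1}.
\]
By induction, $u_k\le\pi_kw_k$.

(c) Put $\zeta_k=\Theta(k/(1+\eta))$, and let $a_k$ attain the maximum defining $\varphi(\zeta_{k-1})$. We show that $w_k\le(1+\eta)\zeta_k$. This is clear for $k=0$. If it holds for $k-1$, then
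\begin{align*}
w_k&\le G(a_k)+\eta\zeta_{k-1}H(a_k)+(1+\eta)\zeta_{k-1}(1-H(a_k))\\
&=(1+\eta)\Big[\zeta_{k-1}-\frac{\varphi(\zeta_{k-1})}{1+\eta}\Big]\le(1+\eta)\zeta_k .
\end{align*}
The last step holds because the convex function $\Theta$ lies above its tangents.
\end{proof}

We can now state the main results. Recall that $H$ is \emph{new better than used in expectation} (NBUE) if $\int_a^\infty H(t)\,\dd t\le\mu H(a)$ for all $a$. This holds, for instance, when $h_0$ is nondecreasing. In that case $\mu^{-1}\int_0^aH(t)\,\dd t\ge1-H(a)$. Since also $G\ge e^{-I}H$, we get
\begin{equation}\label{nbue}
\theta_*\ge1-\varphi(1)\ge e^{-I}.
\end{equation}

\begin{thm}\label{dich}
{\bf(Boundedness)} We have
\[
e^{I}\le\liminf_{T\to\infty}\rho(T)\le\sup_{T>0}\rho(T)\le\max\{e^{I},1/\theta_*\}.
\]
Thus $\rho$ is bounded if and only if $I<\infty$. If $H$ is NBUE, then $\lim_{T\to\infty}\rho(T)=\sup_{T>0}\rho(T)=e^I$.
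\end{thm}

\begin{proof}
The upper bound is Theorem \ref{hor}(a) with $b=\infty$. By Lemma \ref{lad},
\begin{equation}\label{low}
\rho(T)\ge\frac{P_n(T)}{1+\eta}\,\Psi\Big(\frac n{1+\eta}\Big).
\end{equation}
Let $T\to\infty$, then $n\to\infty$, and then $\eta\to0$. Lemma \ref{ode}(c) gives the lower bound. The last assertion follows from \eqref{nbue}.
\end{proof}

\begin{thm}\label{main}
{\bf(Growth law)} Suppose that $I=\infty$, and put
\[
N=\min\{T/\mu,\ d,\ J(\Delta)\}.
\]
For every $\varepsilon\in(0,1)$ there is an $N_0$, depending only on $\varepsilon$, $h_0$ and $h_1$, such that $N\ge N_0$ implies
\[
(1-\varepsilon)\,\Psi\big((1-\varepsilon)N\big)\le\rho(T,d,\Delta)\le\Psi\big((1+\varepsilon)N\big).
\]
The lower bound is realized by a ladder model.
\end{thm}

\begin{proof}
Choose an admissible $b$ such that $\mu/m(b)$ and $1/(1-H(b))$ are at most $1+\varepsilon/2$. Theorems \ref{hor}(b) and \ref{states} give
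\[
\rho(T,d,\Delta)\le\Psi\big(t_b+(1+\varepsilon/2)(N+1)\big).
\]
This proves the upper bound for large $N$.

For the lower bound, take the model of Lemma \ref{lad}(c) with $\eta=\varepsilon/3$ and $n=\lfloor(1-\eta)N\rfloor$. For large $N$ it has $n+2\le N\le d$ states. Its spread $1/\pi_n$ satisfies
\[
\log\frac1{\pi_n}\le N\log\frac1\eta+\int_0^n\log\Psi(t)\,\dd t .
\]
On the other hand, \eqref{J} and $N\le J(\Delta)$ give
\[
\log\Delta\ge\eta N\log\Psi(n)+\int_0^n\log\Psi(t)\,\dd t .
\]
Since $\Psi(n)\to\infty$, the spread is at most $\Delta$ for large $N$. Hence the right side of \eqref{low} is also a lower bound for $\rho(T,d,\Delta)$.

By the law of large numbers, $P_n(T)\ge P_n(\mu n/(1-\eta))\to1$ as $N\to\infty$. So for large $N$ we have both $P_n(T)/(1+\eta)\ge1-\varepsilon$ and $n/(1+\eta)\ge(1-\varepsilon)N$. This completes the proof.
\end{proof}

When the two hazard rates are proportional, $\Psi$ is explicit, and $h_0$ enters the answer only through $\mu$. This case covers exponential laws, and Weibull laws with a common shape.

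\begin{thm}\label{power}
{\bf(Power law)} Suppose that $h_1=Kh_0$ with $K>1$. Then
\[
\rho(T)\sim K^{-K}(T/\mu)^{K-1}\qquad(T\to\infty).
\]
More generally, as $T$, $d$ and $\Delta$ tend to infinity in any way,
\[
\rho(T,d,\Delta)\sim K^{-K}\Big(\min\Big\{\frac T\mu,\ d,\ \frac{\log\Delta}{(K-1)\log\log\Delta}\Big\}\Big)^{K-1}.
\]
If $h_0\equiv\lambda$, then in addition $\rho(T)\le(4+\lambda T)^{K-1}$ for every $T>0$.
\end{thm}

\begin{proof}
Here $I=\infty$ and $G=H^K$. Since $H$ maps $[0,\infty]$ onto $[0,1]$,
\[
\varphi(\theta)=\max_{0\le u\le1}(\theta u-u^K)=(K-1)(\theta/K)^{K/(K-1)}.
\]
Therefore $\Theta^{-1/(K-1)}$ has the constant derivative $\gamma=K^{-K/(K-1)}$, and
\[
\Psi(t)=(1+\gamma t)^{K-1}\sim K^{-K}t^{K-1}.
\]
By \eqref{J}, $(K-1)J(\Delta)\log J(\Delta)\sim\log\Delta$. Thus $J(\Delta)\sim\log\Delta/((K-1)\log\log\Delta)$, and both asymptotic formulas follow from Theorem \ref{main}.

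If $h_0\equiv\lambda$, choose $b$ with $H(b)=1/4$. By \eqref{nbue} and $\gamma\le1/K$,
\[
\theta_*\ge1-(K-1)\gamma\ge1/K\ge4^{1-K}=\ell(b),
\]
so $b$ is admissible. We have $1+\gamma t_b=4$ and $\lambda m(b)=(3-\log4)/4>1/e$. Also $\gamma\le1/e$, because $K\log K\ge K-1$. Theorem \ref{hor}(b) now gives
\[
\rho(T)\le\big(4+\gamma T/m(b)\big)^{K-1}\le(4+\lambda T)^{K-1}.\qedhere
\]
\end{proof}

When $H$ is NBUE, the dependence on the number of terminal cost values can be given exactly. A terminal cost of at least $T\|c\|$ is never worth paying, so such values are not counted.

\begin{thm}\label{exact}
{\bf(Exact constants)} Suppose that $H$ is NBUE. Put $\theta_0=1$ and $\theta_j=\theta_{j-1}-\varphi(\theta_{j-1})$, and let $n\ge1$. If Assumption \ref{ass} holds and $g$ takes at most $n$ values in $(0,T\|c\|)$, then
\[
V^*(T,x)\le W^*(T,x)/\theta_n .
\]
No constant smaller than $1/\theta_n$ is valid for all such models and all horizons.
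\end{thm}

\begin{proof}
We have $\theta_j=\min_a\{G(a)+(1-H(a))\theta_{j-1}\}>0$, and $\theta_1\le\theta_*$ by \eqref{nbue}. So the inequality follows from Proposition \ref{lev}, with points $z_j$ that include the values in question.

For sharpness, take the ladder model with all $p_k=\delta$, and raise $g(0)$ and $g(\partial)$ to $\max\{1,T/\mu\}$. Now $g$ takes at most $n$ values in $(0,T\|c\|)$. The change affects neither $V^*$ nor the cost of the rule in Lemma \ref{lad}(b). Let $a_k$ attain the maximum defining $\varphi(\theta_{k-1})$. By induction, \eqref{rec} gives $w_k\le\theta_k+k\delta$. Every valid constant is therefore at least $P_n(T)/(\theta_n+n\delta)$. Let $T\to\infty$ and $\delta\to0$.
\end{proof}

\begin{rem}
For $h_1=Kh_0$ the recursion reads $\theta_j=\EE[(KU^{K-1})\wedge\theta_{j-1}]$, with $U$ uniform on $[0,1]$. This is the classical recursion for stopping a sequence of i.i.d.\ variables; see Moser \cite{M56} and, for costs, \cite{LM22}. For hazard rates in $[\lambda,2\lambda]$ it becomes $\theta_j=\theta_{j-1}-\theta_{j-1}^2/4$, and the first two sharp constants are $4/3$ and $64/39$.
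\end{rem}

Other growth rates also occur.

\begin{ex}
Let $h_0(t)=t/(1+t)$ and $h_1\equiv1$. The two extreme laws are then Erlang laws with two phases and one phase. We have
\[
\varphi(\theta)=\max_a\,(\theta(1+a)-1)e^{-a}=\theta e^{-1/\theta},
\]
so $\Psi'=\Psi e^{-\Psi}$. Thus $t=\int_1^{\Psi(t)}r^{-1}e^r\,\dd r$ and $\Psi(t)\sim\log t$. Theorem \ref{main} gives $\rho(T)\sim\log T$.
\end{ex}

\begin{ex}
Let $h_0\equiv1$ and $h_1(t)=1+2t$. Then $L=\log\Psi$ satisfies
\[
L'=\max_a\,e^{-a}\big(1-e^{L-a^2}\big).
\]
Only $a>\sqrt L$ gives a positive term, so $L'\le e^{-\sqrt L}$. The choice $a=\sqrt L+1$ gives $L'\ge e^{-1}(1-e^{-1})e^{-\sqrt L}$. Hence $\sqrt{L(t)}\sim\log t$, and Theorem \ref{main} gives $\log\rho(T)\sim(\log T)^2$.
\end{ex}

We close with two remarks on the scope of these results.

\begin{rem}
Suppose that $I=\infty$, and that the two actions of \cite{CGL21b} are supplemented by a finite list of actions ``stop if the sojourn exceeds $a_i$'', with the same finite $a_i$ for all models and horizons. By Theorem \ref{hor}(a), the resulting value is at least $(\theta_*\wedge\ell(\max_ia_i))V^*$. Its worst-case ratio to $W^*$ is therefore still within a constant factor of $\rho(T)$. No fixed list of waiting times removes the loss.
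\end{rem}

\begin{rem}
The ratio $\rho(T)$ is finite for every $T$, by Theorem \ref{hor}. This can fail if the horizon is replaced by a discount rate $\alpha>0$. Take $h_0\equiv\lambda$ and $h_1\equiv\Lambda>\lambda$. In the ladder model, put $c(0)=\lambda+\alpha$ and $g(k)=\pi_k(\lambda/(\lambda+\alpha))^k$. By induction, the discounted jump-epoch value at $k$ is $g(k)$. The rule of Lemma \ref{lad}(b) costs at most $g(k)w_k$, where $w_k$ satisfies \eqref{rec} with $e^{-(\lambda+\alpha)a}$ and $e^{-(\Lambda+\alpha)a}$ in place of $H(a)$ and $G(a)$. Choosing $p_k$ and $a_k$ as in Lemma \ref{lad}(c) for these two functions gives $w_n\to0$. So the discounted worst-case ratio is infinite for every $\alpha>0$.
\end{rem}

\end{document}
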